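# Pooled Sampling for Deep Boltzmann Machines and Its Black-Box Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum training algorithms of Wiebe, Kapoor and Svore turn a mean-field distribution into a Gibbs distribution. Given the promise that $\kappa$ times the first dominates the second, they spend about $\sqrt\kappa$ steps per sample. We determine how far this can be improved using only that promise and black-box access to the energies, free energies and block Gibbs updates of a layered machine. Estimating a model average to error $\epsilon$ takes $\tilde\Theta(\kappa^{1/2}/\epsilon+\kappa^{1/3}/\epsilon^2)$ such operations classically and $\tilde\Theta(\kappa^{1/4}/\epsilon^{3/4}+\kappa^{1/6}/\epsilon)$ quantumly. The upper bounds apply to every deep restricted Boltzmann machine satisfying the promise. In particular, a classical computer can draw many model samples at amortized cost $\tilde O(\kappa^{1/3})$, below that of the original quantum sampler. The lower bounds use general bipartite energies, so they do not constrain algorithms that exploit the bilinear energy of binary units.

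## Introduction

Learning a Boltzmann machine requires averages over its Gibbs distribution $P=e^{-\mathcal H}/Z$. Apart from regularization, the derivative of the log-likelihood with respect to the weight joining units $i$ and $j$ is

$$\langle u_iu_j\rangle_{\rm data}-\langle u_iu_j\rangle_{\rm model}.$$

The model average is the usual obstacle, since Markov chains for $P$ can mix slowly.

Wiebe, Kapoor and Svore [1] proposed to compute it by quantum rejection sampling. They start from a product distribution $Q$, such as the mean-field approximation, a lower bound $Z_Q\le Z$, and a constant $\kappa$ for which

$$e^{-\mathcal H}\le \kappa Z_Q\,Q. \tag{1}$$

Their GEQS algorithm draws a sample using $\tilde O(\sqrt\kappa)$ energy evaluations. Their GEQAE algorithm estimates one average to error $\epsilon$ using $\tilde O(\sqrt\kappa/\epsilon)$ evaluations. The classical version of the method costs $O(\kappa)$ per sample [2].

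The main application in [1] is the deep restricted Boltzmann machine (dRBM). Write $a$ for a configuration of its even layers and $b$ for a configuration of its odd layers. Given either block, the units in the other are independent [3]. For a machine with $E$ edges, each of the following therefore takes $O(E)$ arithmetic steps:

- evaluating the energy of $(a,b)$;
- summing out one block to obtain the free energy of the other;
- sampling one block given the other.

We call these *block operations*. We show that, under promise (1), the number needed to estimate a model average is

$$\tilde\Theta\!\left(\frac{\kappa^{1/2}}{\epsilon}+\frac{\kappa^{1/3}}{\epsilon^2}\right)\ \text{classically},\qquad \tilde\Theta\!\left(\frac{\kappa^{1/4}}{\epsilon^{3/4}}+\frac{\kappa^{1/6}}{\epsilon}\right)\ \text{quantumly}. \tag{2}$$

The same bounds hold for estimating $Z$ to relative error $\epsilon$. Tildes hide polylogarithmic factors. The lower bounds treat block operations as oracles and hold for all $\kappa\ge2$ and all $\epsilon$ below an absolute constant. Table I compares the algorithms.

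| Algorithm | Computer | Output | Block operations |
|---|---|---|---|
| Rejection sampling [2] | classical | all components | $N\kappa$ |
| GEQS [1] | quantum | all components | $N\kappa^{1/2}$ |
| GEPS (this work) | classical | all components | $N^{1/2}\kappa^{1/2}+N\kappa^{1/3}$ |
| GEQAE [1] | quantum | one component | $N^{1/2}\kappa^{1/2}$ |
| GEPAE (this work) | quantum | one component | $N^{3/8}\kappa^{1/4}+N^{1/2}\kappa^{1/6}$ |

*Table I. Cost of the model term of the gradient at error $\epsilon=N^{-1/2}$, up to logarithmic factors. In [1], $N$ is the size of the training set.*

The closest earlier work concerns sampling and counting the edges of a graph. This is the case where $Q$ is uniform and $e^{-\mathcal H}$ is an adjacency matrix, so that $\kappa$ is the inverse edge density.

Eden and Rosenbaum [4] sample one edge with about $\sqrt\kappa$ queries by separating light from heavy vertices. Later work improved the accuracy [5, 6] and used preprocessing to draw many edges [7]. Tětek and Thorup [5] count edges with $\tilde O(\sqrt\kappa/\epsilon+\epsilon^{-4})$ queries by testing adjacency to a stored set of heavy vertices. They also prove a lower bound $\Omega(\sqrt\kappa/\epsilon)$ for $\epsilon\gtrsim\kappa^{-1/2}$. Quantumly, Hamoudi and Magniez [8] give an upper bound $\tilde O(\kappa^{1/4}/\epsilon)$ and a lower bound $\tilde\Omega(\kappa^{1/4}/\epsilon^{1/4})$.

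Our sampler builds on these ideas. The first classical term in (2), and the case of constant $\epsilon$, are thus weighted versions of known results. Our contribution is the remaining three terms, each with an algorithm for arbitrary weights and a matching lower bound.

## GEPS Algorithm

Gradient Estimation via Pooled Sampling (GEPS) uses earlier samples to make later ones cheaper. We describe it here and give the details in Appendices A and B.

Fix a threshold $\tau$. Call a configuration of one block *light* if its marginal probability under $P$ is at most $\tau$ times its probability under $Q$, and *heavy* otherwise. A pair with a light member can be generated at cost $\tau$: apply rejection sampling to that member and draw the other conditionally.

If both members are heavy, (1) gives

$$\frac{P(a,b)}{P(a)P(b)}\le\frac{\kappa}{\tau^2}=:L. \tag{3}$$

Thus the pairs that are hard to reach from $Q$ have limited dependence between their blocks. A *pool* of $m=\tilde O(L)$ earlier samples $b_1,\dots,b_m$ is enough to reach nearly all of them from the proposal

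$$\frac1m\sum_{j=1}^m P(a\mid b_j).$$

Evaluating this proposal costs $\tilde O(L)$ block operations. A new sample therefore costs

$$\tilde O\big(\sqrt{\kappa/L}+L\big),$$

which is smallest at $L=\kappa^{1/3}$. The pool is built by repeated doubling, with each sampler supplying the pool for the next. This costs $\tilde O(\sqrt{\kappa L})$ in total. Taking $L=\min(N,\kappa^{1/3})$ gives the entry in Table I.

The data term has a different clamped distribution for each training vector $x$, with its own constant $\kappa_x$, and we do not amortize it. The complete gradient estimator of GEQS can then be reproduced classically with

$$\tilde O\!\Big(E\big(\sqrt{N\kappa}+N\kappa^{1/3}+N\max_x\sqrt{\kappa_x}\big)\Big) \tag{4}$$

operations. The quantum cost in [1] is $\tilde O(EN(\sqrt\kappa+\max_x\sqrt{\kappa_x}))$, and (4) never exceeds it by more than logarithmic factors. With one hidden layer, $\kappa_x=1$, and the classical bound is smaller by a factor of about $\min(\sqrt N,\kappa^{1/6})$.

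As in [1], the promise need not hold everywhere. If (1) fails on a set of small Gibbs probability $\eta$, the error increases by $O(\eta)$.

## GEPAE Algorithm

Gradient Estimation via Pooled Amplitude Estimation (GEPAE) speeds up both parts of the sampler. Amplitude amplification reduces the cost of the light part to $\tilde O(\sqrt\tau)$. The heavy part requires division by an average over the pool. Singular value transformation [9] performs this division on an amplitude at cost $\tilde O(\sqrt L)$.

For $L\le\kappa^{1/3}$, a sample now costs $\tilde O((\kappa/L)^{1/4})$, and building the pool costs $\tilde O(\kappa^{1/4}L^{3/4})$. Amplitude estimation [10] calls the resulting circuit $O(1/\epsilon)$ times. The choice $L=\min(1/\epsilon,\kappa^{1/3})$ gives the quantum bound in (2).

The pool is classical data that is read in superposition. Converting the count of block operations into a gate count, by multiplying by $\tilde O(E)$, therefore assumes a QRAM holding $\tilde O(L)$ configurations.

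## Lower Bounds

The first terms in (2) come from distributions with a few isolated modes, for which estimation reduces to counting marked items.

The second terms have a different cause: even after a mode has been found, it remains expensive to weigh. Plant a random set of density $\alpha$ in each block. Give extra weight to a random fraction $p$ of the pairs between the two sets. The extra mass is proportional to $\kappa\alpha^2p$, whereas the free energies reveal only $\alpha p$.

Now multiply $\alpha$ by $1+\Theta(\epsilon)$ and divide $p$ by the same factor. This changes the mass of the mode and preserves the free energies. To detect it, an algorithm must estimate $\alpha$ or $p$ to relative error $\epsilon$. At $\alpha\approx p\approx\kappa^{-1/3}$, this costs $\kappa^{1/3}/\epsilon^2$ classically and $\kappa^{1/6}/\epsilon$ quantumly.

Appendix C proves this even when the quantum algorithm can prepare and unprepare coherent conditional Gibbs states, as it can for a dRBM. Related bounds for counting a single set with access to its uniform superposition appear in [11, 12]. Our proof purifies the random instance, in the manner of Zhandry's compressed oracles [13], and then applies a hybrid argument.

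## Conclusions

For layered machines, the factor $\sqrt\kappa$ in the model term can be improved polynomially on either kind of computer. At high precision, the optimal black-box factors are $\kappa^{1/3}$ classically and $\kappa^{1/6}$ quantumly. The quantum speedup is quadratic at constant error and for $\epsilon\le\kappa^{-1/3}$, and it is smaller in between. At $\epsilon=\kappa^{-1/6}$, for example, the two costs are $\kappa^{2/3}$ and $\kappa^{3/8}$.

Any further polynomial improvement must use information beyond (1) and the block operations. Our lower bounds leave open what can be gained from the bilinear form of the energy, or from knowing that $Q$ is an optimal mean-field approximation.

## Appendix A: Pooled rejection sampling

We first state the problem, with weights rescaled so that $Z_Q=1$.

**Definition 1.** A *bipartite model* is a function $W\ge0$ on a product $A\times B$ of finite sets. Write $W(a)=\sum_bW(a,b)$, $W(b)=\sum_aW(a,b)$, $Z=\sum_{a,b}W(a,b)$ and $P=W/Z$. Let $Q(a,b)=Q(a)Q(b)$ be a known product distribution. A pair is *bad* if $W(a,b)>\kappa Q(a,b)$, and *good* otherwise. The model satisfies the *$(\kappa,\eta)$ promise* if $Z\ge1$ and $P({\rm bad})\le\eta$.

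Throughout, $\kappa\ge1$ and $\eta\le1/200$. It follows that $Z\le2\kappa$. Condition (1) is the case $\eta=0$.

**Definition 2.** A *block operation* evaluates $W(a,b)$, $W(a)$ or $W(b)$, or samples from $P(\cdot\mid a)$ or $P(\cdot\mid b)$. In the quantum case, evaluations are reversible. Sampling is then a unitary with

$$|a\rangle|\!\perp\rangle\mapsto|a\rangle\sum_b\sqrt{P(b\mid a)}\,|b\rangle,$$

and likewise for the other block. Its action on other states is unspecified. Inverses and controlled versions are allowed.

Arithmetic is treated as exact. Configurations of zero marginal weight are never accepted by our algorithms, and we ignore them.

The first lemma isolates a set on which the bad pairs do little harm. It is used only in the analysis. When $\eta=0$, one may take $A_0=A$ and $B_0=B$.

**Lemma 1.** There are sets $A_0\subseteq A$ and $B_0\subseteq B$ with $P(A\setminus A_0)\le4\eta$ such that the set $\mathcal C$ of good pairs in $A_0\times B_0$ satisfies

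$$P(\mathcal C\mid a)\ge\tfrac14\quad(a\in A_0),\qquad P(\mathcal C\mid b)\ge\tfrac14\quad(b\in B_0).$$

*Proof.* Repeatedly delete any element of $A$ or $B$ whose remaining good pairs carry less than a quarter of its original marginal probability. Let $D$ be the sum of the marginal probabilities of all deleted elements. The deleted good pairs have total probability at most $D/4$. Every pair contributing to $D$ is bad or is a deleted good pair, and it contributes at most twice. Hence $D\le2(\eta+D/4)$, so $D\le4\eta$. ∎

Fix $0<\delta\le1/200$, a number $\hat Z\ge Z$, and a *level* $L\in[1/16,\kappa^{1/3}]$. Put

$$\tau=\sqrt{\kappa/L},\qquad k=\lceil8\ln(1/\delta)\rceil,\qquad m=\lceil128Lk\rceil,\qquad r_0=\tfrac1{128}.$$

Then $\tau\ge\max(1,L)$. From now on, $a$ is *light* if $W(a)\le\tau\hat ZQ(a)$ and *heavy* otherwise. The same definition applies to $b$. Define

$$u(a)=P(b\text{ is heavy}\mid a),\qquad c(a,b)=\frac{\hat Z\,W(a,b)}{W(a)W(b)},\qquad \bar c=\min(c,L).$$

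If $(a,b)$ is good and both members are heavy, then $c(a,b)\le\kappa/(\tau^2\hat Z)\le L$. For such pairs,

$$\bar c(a,b)=c(a,b)\ge\frac{P(b\mid a)}{P(b)}. \tag{5}$$

For a pool $b_1,\dots,b_m$, let

$$r(a)=\frac1m\sum_{j=1}^m\bar c(a,b_j).$$

For the empty pool, let $r(a)=0$. The *uncovered set* is

$$U=\{a\in A_0:\ a\text{ is heavy},\ u(a)>7/8,\ r(a)<r_0\}.$$

We say that the pool *covers* if $P(U)\le\delta$.

The sampler combines two procedures, each of which either outputs some $a$ or rejects.

**Algorithm 1 (direct trial).**

1. Choose $i$ uniformly from $\{0,\dots,k\}$.
2. If $i=0$, draw $a$ from $Q$. If $a$ is light, output it with probability $W(a)/(\tau\hat ZQ(a))$. Otherwise reject.
3. If $i\ge1$, draw $b$ from $Q$. If $b$ is light, continue with probability $W(b)/(\tau\hat ZQ(b))$. Otherwise reject.
4. Draw $a$ from $P(\cdot\mid b)$, followed by $i-1$ independent samples from $P(\cdot\mid a)$. Output $a$ if it and all these samples are heavy. Otherwise reject.

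**Algorithm 2 (pool trial).**

1. Reject if the pool is empty. Otherwise choose $j$ uniformly and draw $a$ from $P(\cdot\mid b_j)$.
2. Continue with probability $\bar c(a,b_j)/c(a,b_j)$.
3. Draw $k$ independent samples from $P(\cdot\mid a)$. Reject unless $a$ and all these samples are heavy.
4. If $r(a)\ge r_0$, output $a$ with probability $r_0/(4r(a))$. If $r(a)<r_0$, any acceptance probability is allowed.

For the quantum implementation we use two consequences of singular value transformation, namely uniform amplification and inversion.

**Fact (Gilyén, Su, Low and Wiebe [9]).** Suppose a measurement-free circuit accepts with probability $y$. The following circuits can be built from it and its inverse without knowing $y$.

1. If $t\ge1$ and $ty\le1/4$, there is a circuit that accepts with probability $(1\pm\delta)ty$ and has the same state conditioned on acceptance. It uses $O(\sqrt t\log(t/\delta))$ calls.
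2. For $0<y_0\le1/4$, there is a circuit that accepts with probability $(1\pm\delta)y_0/(4y)$ whenever $y\ge y_0$. It uses $O(y_0^{-1/2}\log(1/(y_0\delta)))$ calls.

**Lemma 2.** Suppose the pool covers. There is a trial that outputs $a$ with probability $\hat W(a)/(\Gamma\hat Z)$, where $\Gamma$ is known and

$$\hat W(a)=(1\pm4\delta)W(a)\quad(a\in A_0\setminus U),\qquad \sum_a|\hat W(a)-W(a)|\le(7\delta+12\eta)Z. \tag{6}$$

Classically, $\Gamma=O(k\tau)$ and a trial uses $O(k)$ block operations in expectation. Quantumly, $\Gamma=1024$ and a trial is a measurement-free circuit with $\tilde O(\sqrt\tau)$ block operations.

*Proof.* Let $v(a)=u(a)^k$ for heavy $a$, and let $v(a)=0$ for light $a$.

In Algorithm 1, branch $0$ outputs a light $a$ with probability $W(a)/(\tau\hat Z)$. Branch $i\ge1$ outputs a heavy $a$ with probability

$$\sum_{b\text{ light}}\frac{W(b)}{\tau\hat Z}\,\frac{W(a,b)}{W(b)}\,u(a)^{i-1}=\frac{W(a)}{\tau\hat Z}(1-u(a))u(a)^{i-1}.$$

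Averaging over $i$ gives output probability

$$\frac{W(a)(1-v(a))}{(k+1)\tau\hat Z}. \tag{7}$$

Algorithm 2 passes step 2 with a given $a$ with probability

$$\frac1m\sum_j\frac{W(a,b_j)}{W(b_j)}\,\frac{\bar c(a,b_j)}{c(a,b_j)}=\frac{W(a)r(a)}{\hat Z}.$$

If $r(a)\ge r_0$, its output probability is therefore

$$\frac{W(a)v(a)}{512\hat Z}. \tag{8}$$

Otherwise it lies between zero and four times (8).

Classically, put $\Gamma=(k+1)\tau+512$. Run Algorithm 2 with probability $512/\Gamma$ and Algorithm 1 otherwise. Since $L\le\tau$, the expected cost is $O(k+m/\Gamma)=O(k)$.

Quantumly, run both procedures coherently. By (7), Algorithm 1 accepts with probability at most $1/((k+1)\tau)$. Multiply this probability by $(k+1)\tau/512$, using part 1 of the Fact, or an extra rejection step if the factor is below one.

For step 4 of Algorithm 2, consider the circuit that chooses a fresh index $j$ and accepts with probability $\bar c(a,b_j)/L$. It uses $O(1)$ block operations, leaves $a$ unchanged, and accepts with probability $r(a)/L$. Part 2 of the Fact, with $y_0=r_0/L$, implements step 4 to relative error $\delta$. Finally, choose between the two procedures with a fair coin. This gives $\Gamma=1024$ at cost $\tilde O(\sqrt\tau+\sqrt L)=\tilde O(\sqrt\tau)$.

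In both implementations, $0\le\hat W\le4W$. If $a\in A_0\setminus U$, then either $r(a)\ge r_0$ or $v(a)\le(7/8)^k\le\delta$. This proves the first part of (6). The remaining configurations have probability at most $4\eta+\delta$. The total error is thus at most $[4\delta+3(4\eta+\delta)]Z$. ∎

**Lemma 3.** At level $L=1/16$, the empty pool covers. At any level, suppose the $m$ pool elements are drawn independently from a distribution $\nu$ with $\nu(b)\ge P(b)/8$ on $B_0$. Then the pool covers with probability at least $1-\delta$.

*Proof.* Let $a\in A_0$ be heavy with $u(a)>7/8$. By Lemma 1, the set of heavy $b$ with $(a,b)\in\mathcal C$ has conditional probability at least $1/8$. Equation (5) gives

$$\sum_{b\in B_0}P(b)\,\bar c(a,b)\ge\tfrac18.$$

The left side is at most $L$, so no such $a$ exists when $L=1/16$.

In general, $r(a)$ is an average of $m$ independent variables in $[0,L]$ with mean at least $1/64$. The multiplicative Chernoff bound gives

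$$\Pr[r(a)<r_0]\le e^{-m/(512L)}\le\delta^2.$$

Hence $\mathbb E\,P(U)\le\delta^2$, and Markov's inequality completes the proof. ∎

## Appendix B: Sampling and gradient calculation

**Theorem 1.** Assume the $(\kappa,\eta)$ promise, and let $N\ge1$ and $0<\zeta<1$. After preprocessing that succeeds with probability at least $1-\zeta$, one can draw $N$ independent samples from a distribution within total variation distance $\zeta+12\eta$ of $P$. The expected number of block operations, including preprocessing and counted until completion or the first failure, is

$$\tilde O\big(\sqrt{N\kappa}+N\kappa^{1/3}\big)\ \text{classically},\qquad \tilde O\big(N^{3/4}\kappa^{1/4}+N\kappa^{1/6}\big)\ \text{quantumly}.$$

The hidden factors are polylogarithmic in $\kappa N/\zeta$.

*Proof.* We first find $\hat Z\in[Z,4Z]$. Start with $\hat Z=2\kappa$, and use level $1/16$ with the empty pool. By (6), $\Gamma$ times the acceptance probability is $(1\pm0.1)Z/\hat Z$. Using $O(\Gamma\log(1/\delta))$ trials, estimate this number to error $0.05$ with failure probability at most $\delta$.

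If the estimate is at least $0.4$, then $\hat Z\le4Z$ and we stop. Otherwise $Z<\hat Z/2$, so we halve $\hat Z$ and repeat. There are $O(\log2\kappa)$ rounds. Their total cost is $\tilde O(\kappa^{1/2})$ classically and $\tilde O(\kappa^{1/4})$ quantumly.

With this $\hat Z$ and a covering pool, a trial accepts with probability $\Omega(1/\Gamma)$. Repeat it until it outputs $a$, and then draw $b$ from $P(\cdot\mid a)$. At level $L$, this costs

$$\tilde O\big((\kappa/L)^{1/2}\big)\ \text{classically},\qquad \tilde O\big((\kappa/L)^{1/4}\big)\ \text{quantumly}. \tag{9}$$

By (6), the pair has total variation distance at most $7\delta+12\eta$ from $P$.

We next show that these samples supply the pool for level $2L$. Let $\hat P$ be the distribution of the accepted $a$, and define

$$P^\circ(a)=\frac{\hat P(a)+P(a)\mathbf 1_U(a)}{1+P(U)}.$$

This distribution is within distance $\delta$ of $\hat P$. By (6), it is at least $P(a)/2$ on all of $A_0$. Lemma 1 then gives, for $b\in B_0$,

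$$\sum_aP^\circ(a)P(b\mid a)\ge\tfrac12\sum_{a\in A_0}P(a,b)\ge P(b)/8.$$

Let $m'$ be the pool size at level $2L$. Coupling $m'$ draws from $\hat P$ with draws from $P^\circ$, and applying Lemma 3, shows that the new pool covers except with probability $(m'+1)\delta$.

Continue until $L$ is the largest power of two not exceeding $\min(N,\kappa^{1/3})$. Taking $\delta$ to be a sufficiently small constant times $(\zeta/\kappa)^2$ bounds the total failure probability by $\zeta$ and gives $7\delta\le\zeta$.

The pool costs form a geometric series. By (9), the total cost is $\tilde O((L+N)(\kappa/L)^{1/2})$ classically and $\tilde O((L+N)(\kappa/L)^{1/4})$ quantumly. Substituting the final $L$ proves the theorem. ∎

**Theorem 2.** Assume the $(\kappa,\eta)$ promise, let $\phi:A\times B\to[0,1]$ be known, and let $0<\epsilon<1$. With probability at least $2/3$, one can estimate $\langle\phi\rangle_P$ to additive error $\epsilon+O(\eta)$, and $Z$ to the same relative error, using

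$$\tilde O\!\left(\frac{\kappa^{1/2}}{\epsilon}+\frac{\kappa^{1/3}}{\epsilon^2}\right)\ \text{classical},\qquad\text{or}\qquad \tilde O\!\left(\frac{\kappa^{1/4}}{\epsilon^{3/4}}+\frac{\kappa^{1/6}}{\epsilon}\right)\ \text{quantum}$$

block operations.

*Proof.* Run the preprocessing of Theorem 1 with $\zeta=\epsilon/100$. Use $N=\lceil\epsilon^{-2}\rceil$ classically and $N=\lceil\epsilon^{-1}\rceil$ quantumly. Extend each accepted trial by drawing $b$ from $P(\cdot\mid a)$ and tossing a coin of bias $\phi(a,b)$.

Let $p_1$ be the probability of acceptance, and let $p_2$ be the probability of acceptance and heads. By (6), $\Gamma\hat Zp_1$ approximates $Z$ to relative error $7\delta+12\eta$. Similarly, $p_2/p_1$ approximates $\langle\phi\rangle_P$ to that additive error.

Since $p_1=\Theta(1/\Gamma)$, it suffices to estimate both probabilities to within a small constant times $\epsilon/\Gamma$. Classically, $O(\Gamma/\epsilon^2)$ trials suffice by Chebyshev's inequality. Quantumly, $\Gamma$ is constant, and amplitude estimation [10] attains this error with any fixed confidence using $O(1/\epsilon)$ calls.

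In both cases the cost is within the bound of Theorem 1. Aborting at a large constant multiple of that bound makes it a worst-case bound. ∎

**Corollary 1.** Consider a connected dRBM with $E$ edges and $N$ training vectors. Suppose (1) holds with constant $\kappa$, and its clamped version holds with constant $\kappa_x$ for each training vector $x$. Given the corresponding product distributions and lower bounds on the partition functions, the GEQS gradient estimator can be sampled classically, to inverse-polynomial total variation error, at the cost (4).

*Proof.* The estimator is a function of $N$ independent model samples and one clamped sample per training vector. Apply Theorem 1 once to the model, and with sample size one to each clamped machine, which is also bipartite. Take $\zeta$ to be the desired error divided by a constant multiple of $N$. A run that exceeds ten times its expected cost is restarted, at most logarithmically many times. Each block operation, and each use of a product distribution, takes $O(E)$ arithmetic steps. ∎

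## Appendix C: Proofs of the lower bounds

**Theorem 3.** Let $\kappa\ge2$ and $0<\epsilon\le10^{-5}$. Suppose an algorithm estimates $\langle\phi\rangle_P$ to error $\epsilon$ with probability at least $2/3$ for every bipartite model satisfying the $(\kappa,0)$ promise, and accesses $W$ only through block operations. Its worst-case number of block operations is

$$\Omega\!\left(\frac{\kappa^{1/2}}{\epsilon}+\frac{\kappa^{1/3}}{\epsilon^2}\right)\ \text{classically},\qquad \Omega\!\left(\frac{\kappa^{1/4}}{\epsilon^{3/4}}+\frac{\kappa^{1/6}}{\epsilon}\right)\ \text{quantumly}.$$

This holds even when $Q$ is uniform and $\phi$ is the product of one bit from each block. The same bounds hold for estimating $Z$ to relative error $\epsilon$.

The theorem follows from Lemmas 4, 5 and 6 below, which share the following setup. Put $\lambda=\kappa-1$ and $\gamma=10^4\epsilon\le1/10$. Let $A=B=\{0,1\}\times[M]$, and call $\{1\}\times[M]$ the *upper half*. Let $\phi$ indicate that both $a$ and $b$ are in the upper half. Take $Q$ uniform and

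$$W(a,b)=\frac{1+\lambda y_{ab}}{4M^2},\qquad y_{ab}\in[0,1].$$

The promise holds for every such $y$. If $y$ is supported on pairs in the upper half, then

$$Z=1+\frac w4,\qquad \langle\phi\rangle_P=1-\frac3{4+w},\qquad\text{where }w=\frac{\lambda}{M^2}\sum_{a,b}y_{ab}. \tag{10}$$

For any $w_0\in[1/100,1/2]$, either kind of estimate therefore distinguishes $w\le w_0$ from $w\ge(1+\gamma/2)w_0$.

We use the following elementary fact. Two Bernoulli distributions with means of order $\pi$, both at most $1/2$ and in ratio $1+O(\gamma)$, have Kullback–Leibler divergence $O(\gamma^2\pi)$.

### 1. Isolated modes

**Lemma 4.** Let $K=\lceil100/\gamma^2\rceil$ classically and $K=\lfloor1/\gamma\rfloor$ quantumly. If $K\le\kappa^{1/3}$, the algorithm needs $\Omega(\kappa^{1/2}/\epsilon)$ or $\Omega(\kappa^{1/4}/\epsilon^{3/4})$ block operations, respectively.

When $K>\kappa^{1/3}$, the second term of Theorem 3 dominates up to a constant, so this restriction is harmless.

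*Proof.* Take $M=\lceil8\sqrt{\lambda K}\rceil$, which is at least $5K$. For $x\in\{0,1\}^M$, put $y_{aa}=x_a$ on the upper half and set all other entries to zero. Each block operation can be simulated with at most two queries to $x$. At Hamming weight $K$, we have $w\in[1/81,1/64]$.

A quantum algorithm must distinguish Hamming weight $K$ from $K+1$. This requires $\Omega(\sqrt{K(M-K)})$ queries [14], which is $\Omega(\kappa^{1/4}K^{3/4})$.

Classically, draw the bits independently with mean $K/M$ or $(1+4\gamma)K/M$. By Chebyshev's inequality, with probability at least $0.98$ the Hamming weight is at most $(1+\gamma)K$ in the first case and at least $(1+3\gamma)K$ in the second. The algorithm must distinguish the cases with constant advantage.

Each new bit contributes divergence $O(\gamma^2K/M)=O(1/M)$. The chain rule and Pinsker's inequality give $\Omega(M)=\Omega(\sqrt\kappa/\epsilon)$ queries. ∎

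### 2. One diffuse mode

Put $\rho=\lambda^{-1/3}/4$. For $a,b$ in the upper half, draw independent bits $s_a,t_b$ of mean $\alpha$ and $x_{ab}$ of mean $p$. Set $s_a=t_b=0$ on the lower half, and let $y_{ab}=s_at_bx_{ab}$. The two cases are

$$(\alpha,p)=(\rho,\rho)\qquad\text{and}\qquad(\alpha,p)=\Big((1+\gamma)\rho,\ \frac{\rho}{1+\gamma}\Big).$$

In both, $\alpha p=\rho^2$.

Fix $\kappa$, $\epsilon$ and a query budget $T$, and let $M\to\infty$. All $o(1)$ terms below are uniform over algorithms making at most $T$ queries.

Call the table of bits *typical* if the following two conditions hold:

- every sum $\sum_bt_bx_{ab}$ and $\sum_as_ax_{ab}$ in the upper half is within $M^{2/3}$ of $\rho^2M$;
- the sum $\sum_as_a$ is within $M^{2/3}$ of $\alpha M$.

By Hoeffding's inequality, the table is atypical with probability $O(Me^{-2M^{1/3}})$.

We pad typical tables so that the free energies have no informative fluctuations. Let $\Delta=\rho^2M+M^{2/3}$, and choose a uniformly random set $D$ of $\lceil M^{3/4}\rceil$ elements of the lower half. For each $a$ with $s_a=1$, spread the deficit $\Delta-\sum_by_{ab}$ evenly over the entries $y_{ab}$ with $b\in D$. Do the same for each column with $t_b=1$.

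The deficits lie in $[0,2M^{2/3}]$, so all entries remain in $[0,1]$ for large $M$. For $a\notin D$, we now have exactly

$$W(a)=\frac{2M+\lambda s_a\Delta}{4M^2}, \tag{11}$$

and similarly for $b\notin D$.

Equation (10) holds up to $o(1)$, with $w=1/64$ in the first case and $w=(1+\gamma)/64$ in the second. The algorithm must therefore distinguish the cases with advantage at least $1/3-o(1)$.

**Lemma 5.** A classical algorithm that does so has $T=\Omega(1/(\gamma^2\rho))=\Omega(\kappa^{1/3}/\epsilon^2)$.

*Proof.* By (11), a sample given $a\notin D$ can be generated in two stages. With probability $2M/(2M+\lambda s_a\Delta)$, return a uniform element. Otherwise make a *planted draw*, which returns $b$ with probability $y_{ab}/\Delta$. Sampling given $b$ is symmetric.

We tell the algorithm which stage was used. We also reveal $s_a$ or $t_b$ whenever it names a configuration, and $x_{ab}$ whenever it evaluates a pair.

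With probability $1-o(1)$, the table is typical, no element of $D$ is named or returned, and every planted draw returns a previously unseen element.

Compare this experiment with a lazy process. That process draws each bit from its prior when it is first revealed. For a planted draw, it picks $b$ uniformly from the upper half and sets $t_b=x_{ab}=1$, halting if $b$ has been seen before.

In the real experiment, a planted draw of a specified new $b$ requires two previously unrevealed bits to equal one. It therefore contributes a factor $\rho^2/\Delta\le1/M$ to the probability of the transcript. All other factors agree with those of the lazy process. On the event above, each real transcript thus has at most its lazy probability. The two transcript distributions consequently differ by $o(1)$ in total variation.

Planted draws in the lazy process are identical in the two cases. Each query reveals at most three further bits, and each contributes divergence $O(\gamma^2\rho)$. The chain rule and Pinsker's inequality give $T\gamma^2\rho=\Omega(1)$. ∎

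**Lemma 6.** A quantum algorithm that distinguishes the two cases has $T=\Omega(1/(\gamma\sqrt\rho))=\Omega(\kappa^{1/6}/\epsilon)$.

*Proof.* Write $\psi_a$ for the conditional state. We choose the sampling unitary to act, for each $a$, as

$$I-(|\!\perp\rangle-\psi_a)(|\!\perp\rangle-\psi_a)^\dagger. \tag{12}$$

This exchanges $|\!\perp\rangle$ and $\psi_a$. The other block is treated symmetrically throughout.

*Step 1: remove the padding.* Define ideal oracles that ignore $D$. They evaluate pairs using the unpadded $y$, evaluate all marginals using (11), and use (12) with

$$\psi_a=\sum_b\sqrt{\frac{1+\lambda s_at_bx_{ab}}{2M+\lambda s_a\Delta}}\ |b\rangle. \tag{13}$$

On a typical table, this vector has norm between $1-o(1)$ and $1$. The ideal oracles are then contractions, and they are within $o(1)$ of the real ones on queries naming no element of $D$.

The ideal run is independent of $D$, so its expected squared amplitude on queries naming $D$ is $O(M^{-1/4})$. The hybrid argument of [15] shows that the expected acceptance probabilities differ by $o(1)$. On atypical tables, the ideal oracles have norm at most $\kappa$, so these tables also contribute $o(1)$.

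*Step 2: put both cases on one space.* Introduce one auxiliary qubit for each bit of the table, initially in state $|0\rangle$. Represent a bit of mean $\pi$ by the projector onto

$$|e_\pi\rangle=\sqrt\pi\,|0\rangle+\sqrt{1-\pi}\,|1\rangle.$$

Substitute these commuting projectors for the bits in the ideal oracles. Since $|\langle e_\pi|0\rangle|^2=\pi$, the resulting computation reproduces the average over tables.

The two cases now have the same initial state and different oracles. Corresponding vectors satisfy

$$\|e_\pi-e_{\pi'}\|=O(\gamma\sqrt\rho). \tag{14}$$

Each oracle is a sum of terms acting on at most five auxiliary qubits. All states in the argument therefore lie in the subspace where these qubits have Hamming weight at most $h=5T+5$. Call this the *low-weight subspace*.

Each ideal oracle has norm at most $1+o(1)$ on this subspace. To see this, note that there are $M^{O(h)}$ low-weight basis states of the auxiliary qubits. Each assigns to any table at most $(2/\rho)^h$ times its original probability. The projector onto atypical tables, restricted to the subspace, thus has squared norm at most

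$$M^{O(h)}(2/\rho)^he^{-2M^{1/3}}=o(1).$$

*Step 3: compare the oracles.* For fixed arguments, an evaluation involves at most three auxiliary qubits. Its two versions are conjugate by at most three rotations, each within $O(\gamma\sqrt\rho)$ of the identity by (14). They therefore differ by $O(\gamma\sqrt\rho)$.

For sampling, only $a$ in the upper half matters. Rewrite (13) as

$$\psi_a=(1-s_a)\xi+s_a(\xi'+\beta z_a),\qquad z_a=\frac1{\rho\sqrt M}\sum_{b\text{ upper}}|b\rangle\,t_bx_{ab}.$$

Here $\xi$ and $\xi'$ are fixed vectors of norm at most one, and

$$\beta^2=\frac{(\sqrt\kappa-1)^2\rho^2M}{2M+\lambda\Delta}\le1.$$

These three quantities are the same in both cases.

The product $t_bx_{ab}$ is the projector onto $|f\rangle=|e_\alpha\rangle|e_p\rangle$. Use primes for $f$ and $z_a$ in the second case. The choice $\alpha p=\rho^2$ gives

$$\langle f|00\rangle=\langle f'|00\rangle=\rho.$$

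Hence the difference of the two projectors sends $|00\rangle$ to $\rho(f-f')$. This factor $\rho$ cancels the one in the denominator of $z_a$.

Let $n_b$ project the two qubits for $t_b$ and $x_{ab}$ onto the complement of $|00\rangle$. For fixed $a$, these pairs of qubits are disjoint. A low-weight unit vector $\Psi$ therefore satisfies $\sum_b\|n_b\Psi\|^2\le h$. It follows that

$$
\begin{aligned}
\|(z_a-z_a')\Psi\|
&\le\frac1{\rho\sqrt M}\Big(\sum_b\big(\rho\|f-f'\|+\|n_b\Psi\|\big)^2\Big)^{1/2}\\
&\le\|f-f'\|+\frac{\sqrt h}{\rho\sqrt M}\\
&=O(\gamma\sqrt\rho)+o(1).
\end{aligned}
$$

The same calculation gives $\|z_a\Psi\|\le1+o(1)$ in either case. Both bounds hold for the adjoints by duality, since these operators change the weight by at most two.

Together with (14) for $s_a$, this shows that the two versions of (12) differ by $O(\gamma\sqrt\rho)+o(1)$ on the low-weight subspace. All bounds are uniform in the query arguments, so they also hold for superpositions and controlled queries.

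Replacing the $T$ oracles one at a time now changes the final state by $O(T\gamma\sqrt\rho)+o(1)$. Constant distinguishing advantage requires $T=\Omega(1/(\gamma\sqrt\rho))$. ∎
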